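# The Actuator Threshold for Bounded Control Energy in Randomly Perturbed Networks of Arbitrary Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural controllability is often imposed in actuator placement, but it does not by itself bound the control energy. We determine the combinatorial condition that does, up to an arbitrarily small fraction of the nodes. We consider networks with $n$ nodes and a fixed control horizon. The nominal weights have squared sum $O(n)$ and are subject to independent, uniformly distributed relative perturbations. Hubs, dense parts and arbitrarily weak edges are allowed. We sample a sparse subgraph by discarding the edges that leave hubs and keeping every other edge with probability proportional to its squared weight, capped at one. For every $\delta>0$ and a sufficiently high constant sampling rate, two statements hold with high probability. Every actuator set whose average energy is below a given constant becomes structurally controlling in the sample after adding at most $\delta n$ nodes. Conversely, every structurally controlling set of the sample attains an average energy bounded independently of $n$ after adding at most $\delta n$ nodes. This yields a formula for the fraction of actuators needed for bounded energy. Above that fraction, it also yields a polynomial-time constant-factor approximation of the energy itself.

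## 1 Introduction

An actuator set for a large network is usually judged by two criteria. Structural controllability depends only on the network graph, and a smallest set achieving it can be found by matching algorithms [3, 4, 5]. Control energy depends on the edge weights through the controllability Gramian [6]. It is the criterion that matters in operation, and it is much harder to optimize.

Guo, Karaca, Summers and Kamgarpour [1, 2] combined the two. They minimize the average energy over structurally controlling sets of a given size. For strongly connected networks the constraint is a matroid. Although the objective is not supermodular [7], they bound the performance of the greedy algorithm through a submodularity ratio. The bound in [1] measures progress from the energy of the empty set, which diverges as the regularization vanishes, and they point out that it is therefore loose. Later guarantees for weakly submodular maximization [8, 9] have the same reference point. The reverse greedy bound in [2] avoids this reference point but still depends on instance-specific ratios. For related design problems under partition constraints, strong inapproximability is known [10]. One aim of this paper is thus a guarantee on the energy itself that does not deteriorate with the network size.

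A more basic question is whether structural controllability is the right constraint. Minimum driver sets can require prohibitive energy [11, 12]. Tradeoffs between energy and the number of actuators are proved in [13], and a scaling law is proposed in [14]. The work in [15] strengthens the constraint by bounding the structural controllability index, which is still a rank condition. Minimizing the number of actuators under an energy budget is studied in [16], and for fixed weights even plain controllability is hard to approximate within a logarithmic factor [17]. Strong energy guarantees exist if the actuated nodes may change over time [18]. We are not aware of a result that identifies, for general networks, how many fixed actuators keep the energy bounded. Finding this number is our main aim.

We assume a fixed horizon and nominal weights with squared sum $O(n)$. We introduce a random sparse subgraph $G_\tau$ of the network, and prove three results that hold with high probability.

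1. Structural controllability of $G_\tau$, for a small enough constant $\tau$, is necessary for bounded average energy, up to $\delta n$ actuators (Theorem 1). This needs no randomness in the weights.
2. Under independent uniform relative perturbations of the weights, it is also sufficient, up to $\delta n$ actuators that can be found in polynomial time (Theorem 2).
3. Under the same perturbations, the threshold fraction of actuators is the normalized structural minimum of $G_\tau$, as $n\to\infty$ and then $\tau\to0$ (Theorem 3).

The sampling is essential. We give networks that are structurally controllable from one node and whose threshold is any prescribed fraction in $(0,1]$.

Several tools come from elsewhere. Sampling entries by squared magnitude is standard in matrix sparsification [19]. We use Lin's cacti [3], the identity between permanents and second moments of determinants [20], and the Carbery–Wright inequality [21]. Counting small singular values from a determinant bound follows Lück [22], and our selection step is due to Avron and Boutsidis [23]. The central new step converts a cactus cover of the sparse sample into a lower bound on a minor of the controllability matrix of the full network.

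Section 2 sets up the problem. Section 3 defines the sampled graph and proves necessity, and Section 4 proves sufficiency. Section 5 derives the threshold and evaluates it in examples.

## 2 Problem Formulation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Recall that $\|X\|_*\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ and $|\operatorname{tr}(XY)|\le\|X\|_*\|Y\|$. The submatrix of $X$ with rows $I$ and columns $J$ is $X[I,J]$.

### 2.1 System Model

Let $V=\{1,\dots,n\}$. An actuator set $S\subset V$ defines the system
$$\dot x=Ax+B(S)u,\qquad B(S)=\operatorname{diag}(\mathbf 1(S)).$$
The nominal weights form a real matrix $M$. Our only assumption on $M$ is that, for a constant $\Lambda\ge1$,
$$\|M\|_F^2\le\Lambda n. \tag{1}$$
This covers networks with $O(n)$ edges of bounded weight, whatever their degrees. It also covers dense networks with weights $O(n^{-1/2})$, and mixtures of the two. The actual weights are
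$$A_{ij}=M_{ij}(1+\sigma\xi_{ij}), \tag{2}$$
where $\sigma\in(0,1)$ is fixed and the $\xi_{ij}$ are independent and uniform on $[-1,1]$. Hence $|A_{ij}|\le2|M_{ij}|$ and $\|A\|_F^2\le4\Lambda n$. The network graph $G$ has an edge $j\to i$, with tail $j$ and head $i$, whenever $M_{ij}\ne0$.

### 2.2 Problem Statement

A matching in a digraph is a set of edges with distinct heads and distinct tails. It is said to cover its heads.

**Definition 1.** A set $S$ is *capable* in a digraph $H$ on $V$ if every node is reachable from $S$ and some matching covers $V\setminus S$. The least size of a capable set is $K_{\min}(H)$.

By Lin's theorem and its multi-input form [3, 4], capable sets are those that give structural controllability for the pattern $H$. A smallest one can be computed in polynomial time [5]. Edges with heads in $S$ play no role in whether $S$ is capable.

Fix a horizon $T>0$. The Gramian and the energy metric are
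$$W_T(S)=\int_0^Te^{At}B(S)e^{A^\top t}\,dt,\qquad F_\epsilon(S)=\operatorname{tr}\big((W_T(S)+\epsilon I)^{-1}\big),$$
where $\epsilon\ge0$, and $F_0(S)=\infty$ if $W_T(S)$ is singular. The least energy needed to move from $0$ to $z$ is $z^\top W_T(S)^{-1}z$. Thus $F_0(S)/n$ is its average over unit targets, and *bounded energy* means $F_0(S)=O(n)$. The problem posed in [1] is
$$\min_S F_\epsilon(S)\quad\text{s.t.}\quad |S|\le K,\ \ S\text{ is capable in }G. \tag{3}$$
We ask for which $K$ bounded energy is attainable, and how to attain it. Throughout, constants may depend on $\Lambda$, $T$, $\sigma$ and other named parameters, but never on $n$ or $M$.

## 3 Characterization of Low-Energy Sets

We first show that a low-energy set still controls most directions after any change of $A$ that is small in nuclear norm. We then translate this into a graph condition.

### 3.1 Properties of the Objective

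**Lemma 1.** *If $\|A\|_F^2\le4\Lambda n$ and $0\le\epsilon\le1$, then $F_\epsilon(S)\ge ne^{-T(4\sqrt\Lambda+1)}$ for every $S$.*

*Proof.* The Gramian satisfies $\dot W_t=AW_t+W_tA^\top+B(S)$, so
$$\frac{d}{dt}\log\det(I+W_t)\le2\|A\|_*+n\le(4\sqrt\Lambda+1)n.$$
Integrate, and apply the arithmetic–geometric mean inequality to the eigenvalues of $(I+W_T)^{-1}$. ∎

Consequently, a set with bounded energy is within a constant factor of every other set, including $V$.

**Lemma 2.** *For every $L\ge1$ and $\delta\in(0,1)$ there is a constant $\eta>0$ with the following property. Suppose that $\|A\|_F^2,\|A'\|_F^2\le4\Lambda n$ and $\|A-A'\|_*\le\eta n$. Suppose that the system with matrix $A$ has $F_\epsilon(S)\le Ln$ for some $0\le\epsilon\le\delta/(8L)$. Then the reachable subspace of $(A',B(S))$ has codimension at most $\delta n$.*

*Proof.* Write $B=B(S)$ and $W=W_T(S)$. Define
$$U(t)=Be^{A^\top(T-t)}(W+\epsilon I)^{-1},\qquad \dot\Phi=A\Phi+U,\qquad\Phi(0)=0.$$
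Then $\Phi(T)=W(W+\epsilon I)^{-1}$ and $\int_0^T\|U\|_F^2\,dt\le Ln$.

Since $\|A\|$ may be large, we first bound the trajectories on a large subspace. Let
$$N(t)=I+\Phi(t)^\top\Phi(t)+\int_0^t\dot\Phi^\top\dot\Phi\,ds.$$
We have
$$\dot N\preceq\Phi^\top\Phi+2\dot\Phi^\top\dot\Phi\preceq\Phi^\top(I+4A^\top A)\Phi+4U^\top U.$$
Because $\Phi N^{-1}\Phi^\top\preceq I$ and $N^{-1}\preceq I$, it follows that
$$\operatorname{tr}(N^{-1}\dot N)\le n+4\|A\|_F^2+4\|U\|_F^2.$$
Thus $\log\det N(T)\le cn$ with $c=T(1+16\Lambda)+4L$. At most $\delta n/4$ eigenvalues of $N(T)$ exceed $e^{4c/\delta}$. Let the columns of $X$ be orthonormal eigenvectors for the remaining eigenvalues. By the Cauchy–Schwarz inequality,
$$\|\Phi(t)X\|\le r:=\sqrt T\,e^{2c/\delta},\qquad0\le t\le T.$$

Let the $d$ columns of $Z$ be an orthonormal basis of the orthogonal complement of the reachable subspace of $(A',B)$. Then $Z^\top B=0$ and $Z^\top A'=HZ^\top$, where $H=Z^\top A'Z$ satisfies $\|H\|_*\le2\sqrt\Lambda\,n$. The matrix $Y=Z^\top\Phi X$ obeys
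$$\dot Y=HY+Z^\top(A-A')\Phi X,\qquad Y(0)=0.$$
For $\rho>0$ let $g(t)=\log\det(I+YY^\top/\rho)$. Using $\|Y^\top(\rho I+YY^\top)^{-1}\|\le1/(2\sqrt\rho)$, we obtain
$$\dot g=2\operatorname{tr}\big(\dot YY^\top(\rho I+YY^\top)^{-1}\big)\le\big(4\sqrt\Lambda+\eta r/\sqrt\rho\big)n.$$

At most $2\epsilon Ln\le\delta n/4$ eigenvalues of $W$ are smaller than $\epsilon$. On the span of the other eigenvectors, $x^\top\Phi(T)x\ge\|x\|^2/2$. This span meets the ranges of $X$ and $Z$ in a common subspace of dimension at least $d-\delta n/2$. For $x$ in that subspace, $\|Z^\top\Phi(T)x\|\ge\|x\|/2$. So $Y(T)$ has at least $d-\delta n/2$ singular values that are at least $1/2$, and
$$\Big(d-\frac{\delta n}2\Big)\log\Big(1+\frac1{4\rho}\Big)\le g(T)\le T\Big(4\sqrt\Lambda+\frac{\eta r}{\sqrt\rho}\Big)n.$$
Choose $\rho$ so that the logarithm is at least $2T(4\sqrt\Lambda+1)/\delta$, and set $\eta=\sqrt\rho/r$. Then $d\le\delta n$. ∎

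### 3.2 Reformulation of the Constraint

Two kinds of change have small nuclear norm: removing the edges that leave a few nodes, and removing edges of small total squared weight. The following graph accounts for both.

**Definition 2.** Let $\tau\in(0,1]$. A node $j$ is a *hub* if $\sum_iM_{ij}^2>1/\tau$. The *sampled graph* $G_\tau$ contains each edge $j\to i$ independently with probability
$$p_{ij}=\begin{cases}0,&\text{if $j$ is a hub},\\ \min\{1,M_{ij}^2/\tau\},&\text{otherwise}.\end{cases}$$

There are at most $\Lambda\tau n$ hubs, and every expected out-degree in $G_\tau$ is at most $\tau^{-2}$. Each $p_{ij}$ is nondecreasing as $\tau$ decreases. Let $M^{(2)}$ be the matrix with entries $M_{ij}^2$, and let $\operatorname{per}$ denote the permanent.

**Lemma 3.** *Each of the following holds with probability at least $1-e^{-n}$, simultaneously for all $I,J\subset V$.*

*(a) If $J$ contains no hub and $G_\tau$ has no edge from $J$ to $I$, then $\|M[I,J]\|_F^2\le3\tau n$.*

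*(b) If $|I|=|J|$ and $G_\tau$ has a perfect matching from $J$ to $I$, then $\operatorname{per}M^{(2)}[I,J]\ge(\tau e^{-3})^n$.*

*Proof.* There are $4^n$ pairs $(I,J)$, so it suffices to bound the failure probability of each pair by $e^{-3n}$.

For (a), suppose $\|M[I,J]\|_F^2>3\tau n$. If some $p_{ij}$ in the block equals one, the block contains an edge. Otherwise it is empty with probability at most $\exp(-\sum p_{ij})\le e^{-3n}$.

For (b), the expected number of perfect matchings is $\operatorname{per}p[I,J]\le\tau^{-n}\operatorname{per}M^{(2)}[I,J]$. This is below $e^{-3n}$ if the stated bound fails. ∎

**Theorem 1.** *Assume (1). For every $L\ge1$ and $\delta\in(0,1)$ there is a constant $\tau_0\in(0,1]$ such that, for each $\tau\le\tau_0$, the following holds with probability at least $1-e^{-n}$ over $G_\tau$. For every matrix $A$ with $|A_{ij}|\le2|M_{ij}|$ and every $0\le\epsilon\le\delta/(16L)$, each set $S$ with $F_\epsilon(S)\le Ln$ can be made capable in $G_\tau$ by adding at most $\delta n$ nodes.*

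*Proof.* Take $\eta$ from Lemma 2 for $L$ and $\delta/2$, and choose $\tau_0$ with $6\Lambda\sqrt{\tau_0}\le\eta$. Assume the event in Lemma 3(a).

Suppose $G_\tau$ has no edge from $J$ to $I$. The hub columns of $A[I,J]$ have rank at most $\Lambda\tau n$, so their nuclear norm is at most $2\Lambda\sqrt\tau\,n$. The other columns have squared Frobenius norm at most $12\tau n$, so their nuclear norm is at most $\sqrt{12\tau}\,n$. Hence $\|A[I,J]\|_*\le\eta n$. Let $A'$ be $A$ with this block set to zero. By Lemma 2, the reachable subspace of $(A',B(S))$ has codimension at most $\delta n/2$. We use this for two choices of block.

First let $I$ be the set of nodes not reachable from $S$ in $G_\tau$, and let $J=V\setminus I$. Reachable states of $(A',B(S))$ vanish on $I$, so $|I|\le\delta n/2$.

Next take any $I\subset V\setminus S$. Let $I^-$ be its set of in-neighbors in $G_\tau$, and let $J=V\setminus I^-$. The rows of $[A'\ \ B(S)]$ indexed by $I$ have rank at most $|I^-|$. The reachable subspace lies in the range of this matrix, so $|I|-|I^-|\le\delta n/2$. By the deficiency form of Hall's theorem, some matching covers all but at most $\delta n/2$ nodes of $V\setminus S$.

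Adding the unreachable and the uncovered nodes to $S$ makes it capable. ∎

## 4 Performance Guarantee

We now start from a set that is capable in $G_\tau$ and construct a low-energy set for the full network. We need one known result.

**Subset selection** [23, Theorem 3.5]. *Let $Q\in\mathbb R^{n\times d}$ have orthonormal columns, and let $d<k\le n$. A deterministic polynomial-time algorithm finds a set $R$ with $|R|\le k$ such that the least singular value of $B(R)Q$ is at least $(1-\sqrt{d/k})/(1+\sqrt{n/k})$.*

Let $\mathcal U$ be a subspace of dimension $d=\lfloor\gamma n\rfloor$, where $0<\gamma\le1/8$. If $d\ge1$ and $k=4d$, the square of this bound is at least $d/(4n)\ge\gamma/8$. We therefore obtain a set $R=\mathrm{Select}(\mathcal U)$ with
$$|R|\le4\gamma n,\qquad\|B(R)x\|\ge\frac{\sqrt\gamma}{3}\|x\|\quad\text{for all }x\in\mathcal U. \tag{4}$$
If $d=0$ we take $R=\emptyset$.

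A *cactus* is built from a directed path, whose first node is the *root*. One repeatedly adds a new directed cycle together with one edge from an existing node to that cycle. One-node paths and self-loops are allowed.

Write $P_m(A,S)=[B(S),AB(S),\dots,A^{m-1}B(S)]$. Given $\delta$ and $\tau$, set
$$\Delta=\Big\lceil\frac{12}{\delta\tau^4}\Big\rceil,\qquad k=\Big\lceil\frac{12}\delta\Big\rceil,\qquad m=\Delta k^3,\qquad\beta=\frac\delta{16},\qquad\beta_1=\frac\beta{2m}.$$

**Algorithm 1.** *Input:* $A$, $G_\tau$, $\delta$, and a set $S_0$ capable in $G_\tau$.

1. Delete from $G_\tau$ all edges leaving nodes of out-degree above $\Delta$, and add their heads to the actuator set.
2. Partition $V$ into cacti with at most $m$ nodes each, using Lemma 4. Let $S_1$ be the set of roots.
3. Let the columns of $Q$ be the top $\lfloor\beta_1n\rfloor$ right singular vectors of $A$, and let $R_1=\mathrm{Select}(\operatorname{range}Q)$. Put
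$$\Gamma=B(R_1)Q\big(Q^\top B(R_1)Q\big)^{-1}Q^\top,\qquad\bar A=A(I-\Gamma),$$
with $\Gamma=0$ if $Q$ has no columns.
4. Let $\mathcal U$ be spanned by the left singular vectors of $P_m(\bar A,S_1)$ for its $\lfloor\beta n\rfloor$ smallest singular values. Let $R_2=\mathrm{Select}(\mathcal U)$.

*Output:* $S=S_1\cup R_1\cup R_2$.

**Theorem 2.** *Assume (1) and (2). For every $\delta\in(0,1)$ and $\tau\in(0,1]$ there is a constant $C$ such that the following holds with probability at least $1-C/n$ over $A$ and $G_\tau$. For every set $S_0$ capable in $G_\tau$, Algorithm 1 returns a set $S\supset S_0$ with*
$$|S\setminus S_0|\le\delta n,\qquad W_T(S)^{-1}\preceq C(I+A^\top A).$$
*In particular, $F_0(S)\le C(1+4\Lambda)n$.*

The plan is to find an $n\times n$ minor of $P_m(A,S_1)$ of size at least $e^{-O(n)}$, and then to convert this bound into an energy bound. In a dense network each monomial of such a minor is far too small, so a single cactus cover does not suffice. Instead we group the cacti by shape and use all network edges between the groups. Lemma 3(b) ensures that these edges carry enough weight.

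**Lemma 4.** *Let $S$ be capable in a digraph with out-degrees at most $\Delta$. One can partition $V$, in polynomial time, into cacti of this digraph with at most $\Delta k^3$ nodes each. The roots consist of $S$ and at most $3n/k$ other nodes.*

*Proof.* A matching whose heads are exactly $V\setminus S$ partitions $V$ into cycles and into paths starting at the nodes of $S$. Cut each path or cycle with $\ell>k$ nodes into $\lceil\ell/k\rceil\le2\ell/k$ paths with at most $k$ nodes. This creates at most $2n/k$ new starting nodes. Call the resulting paths and cycles *pieces*.

Every node is reachable from $S$. Hence the remaining cycles can be ordered so that each receives an edge from a path or an earlier cycle. Choosing one such edge per cycle gives a forest on the pieces, rooted at the paths. Each piece has at most $\Delta k$ children.

While some cycle has a subtree of at least $k$ pieces, choose a deepest such cycle and remove its subtree. This happens at most $n/k$ times. Each removed subtree, and each tree left at the end, has at most $1+\Delta k(k-1)\le\Delta k^2$ pieces. In each removed subtree, turn the top cycle into a path by deleting one of its edges. Every tree is now a cactus with at most $\Delta k^3$ nodes. ∎

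The next lemma treats a cactus whose edges carry matrices, which need not commute.

**Lemma 5.** *Let $\mathcal C$ be a cactus with $s$ nodes. Assign to each edge $e=(x\to y)$ its own $N\times N$ matrix $X_e$ of indeterminates. Let $\mathbf A$ have block $X_e$ in position $(y,x)$, and let the block column $\mathbf B$ have block $I_N$ at the root. All other blocks are zero. Put*
$$D_{\mathcal C}=\det[\mathbf B,\mathbf A\mathbf B,\dots,\mathbf A^{s-1}\mathbf B].$$
*There are integers $k_e\ge0$ with sum $s(s-1)/2$ such that the terms of $D_{\mathcal C}$ having degree $Nk_e$ in $X_e$ for every $e$ add up to $\pm\prod_e(\det X_e)^{k_e}$.*

*Proof.* Number the block columns $0,\dots,s-1$. The block in row $y$ and column $j$ is a sum over walks of length $j$ from the root to $y$. Each walk contributes the ordered product of its edge matrices. If $\mathcal C$ is a path, the matrix is block diagonal and the claim follows.

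Otherwise $\mathcal C$ arises from a cactus $\mathcal C'$ with $s'=s-\ell$ nodes by adding a cycle of length $\ell$. No edge leaves this cycle. So the rows of $\mathcal C'$ do not involve the cycle's matrices, and their first $s'$ block columns have determinant $D_{\mathcal C'}$. In a cactus, each node is the end of a unique simple path from the root. Hence there is a unique shortest walk from the root to the new cycle, of some length $h\le s'$.

Multiply the matrices on the new cycle by a scalar $z$. In the rows of the cycle, block column $j$ vanishes if $j<h$, and has degree at most $j-h$ in $z$ otherwise. The coefficient of $z^{j-h}$ comes from a single walk, which takes the shortest route to the cycle and then makes $j-h$ steps around it.

Expand $D_{\mathcal C}$ by Laplace's rule along the $\ell N$ rows of the cycle. The degree bounds increase strictly with $j$. Therefore the power of $z$ with exponent $N\sum_{j=s'}^{s-1}(j-h)$ arises only from the last $\ell$ block columns. The corresponding $\ell$ walks have consecutive lengths, so they end at distinct nodes of the cycle. The coefficient of this power is thus $\pm D_{\mathcal C'}$ times one factor $\det X_e$ for each step of each of these walks.

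There are $\sum_{j=s'}^{s-1}j$ such factors, and their product is homogeneous in each $X_e$. Applying the induction hypothesis to $D_{\mathcal C'}$ completes the proof. ∎

Let $A(y)$ have entries $M_{ij}y_{ij}$. For $\mu\in\{0,\dots,m\}^V$ with $\sum_v\mu_v=n$, define
$$D_\mu(y)=\det\big[A(y)^te_v:\ v\in V,\ 0\le t<\mu_v\big].$$
For a real polynomial $D=\sum_\alpha c_\alpha y^\alpha$, set
$$\|D\|_{\mathrm g}^2=\sum_\alpha\alpha!\,c_\alpha^2=\mathbb E|D(g)|^2,$$
where $g$ has independent standard complex Gaussian entries. Discarding monomials cannot increase this norm.

**Lemma 6.** *There is a constant $b_1=b_1(m,\sigma)$ such that, with probability at least $1-e^{-n}$,*
$$|D_\mu(\mathbf 1+\sigma\xi)|\ge e^{-b_1n}\|D_\mu\|_{\mathrm g}\quad\text{for all }\mu.$$

*Proof.* Fix $\mu$ with $D_\mu\ne0$. The polynomial $D_\mu$ is homogeneous of some degree $d\le mn$.

We claim that its degree in the variables of any one row of $y$ is at most $m$. Write the matrix defining $D_\mu$ as $\sum_{t<m}A(y)^tE_t$, where the $E_t$ are constant $n\times n$ matrices. Taking a Schur complement gives
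$$D_\mu(y)=\pm\det\begin{bmatrix}E_0&A(y)&&\\E_1&-I&\ddots&\\\vdots&&\ddots&A(y)\\E_{m-1}&&&-I\end{bmatrix}.$$
Each row of $A(y)$ occurs in only $m-1$ rows of this matrix, which proves the claim. In particular, $\alpha!\le m^d$ for every monomial of $D_\mu$.

Put $f(\xi)=D_\mu(\mathbf 1+\sigma\xi)$. Its part of degree $d$ is $\sigma^dD_\mu(\xi)$. Under the uniform law on $[-1,1]$, the monic Legendre polynomial of degree $j$ has mean square
$$4^j\binom{2j}{j}^{-2}(2j+1)^{-1}\ge12^{-j}.$$
Expand $f$ in products of these orthogonal polynomials and keep the terms of degree $d$. This gives
$$\mathbb Ef^2\ge\Big(\frac{\sigma^2}{12}\Big)^d\sum_\alpha c_\alpha^2\ge\Big(\frac{\sigma^2}{12m}\Big)^{mn}\|D_\mu\|_{\mathrm g}^2. \tag{5}$$

We now use the Carbery–Wright inequality [21, Theorem 8]. There is an absolute constant $c_0$ such that, for a nonzero real polynomial $q$ of degree at most $r$, a log-concave probability density in any dimension, and $x>0$,
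$$\Pr\big(|q|\le x\,\mathbb E|q|\big)\le c_0\,r\,x^{1/r}.$$
Let $f_i$ be the conditional expectation of $f^2$ given the first $i$ rows of $\xi$. It is positive almost surely. Given the earlier rows, $f_i$ is a nonnegative polynomial of degree at most $2m$ in row $i$, with mean $f_{i-1}$. Hence
$$\mathbb E\big[(f_i/f_{i-1})^{-1/(4m)}\mid\text{earlier rows}\big]\le1+\int_1^\infty2c_0m\,x^{-2}\,dx=1+2c_0m.$$
Successive conditioning yields $\mathbb E\big[(f^2/\mathbb Ef^2)^{-1/(4m)}\big]\le(1+2c_0m)^n$. By Markov's inequality,
$$f^2\ge\big(e(m+1)(1+2c_0m)\big)^{-4mn}\,\mathbb Ef^2$$
except with probability at most $(e(m+1))^{-n}$. Combine this with (5), and take a union bound over the at most $(m+1)^n$ choices of $\mu$. ∎

The last lemma is deterministic.

**Lemma 7.** *Suppose $\|A\|_F^2\le4\Lambda n$ and some $n\times n$ minor of $P_m(A,S_1)$ has absolute value at least $e^{-bn}$, where $b\ge0$. Then Steps 3 and 4 add at most $\delta n/2$ nodes, and $W_T(S)^{-1}\preceq C(I+A^\top A)$ with $C=C(\Lambda,T,m,b,\delta)$.*

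*Proof.* By (4), $|R_1|+|R_2|\le4(\beta_1+\beta)n\le\delta n/2$.

*The matrix $\bar A$ is bounded.* We have $Q^\top\Gamma=Q^\top$, and (4) gives $\|\Gamma\|\le3/\sqrt{\beta_1}$. The range of $I-\Gamma$ is orthogonal to the columns of $Q$. On that orthogonal complement, $A$ has norm at most $2\sqrt{\Lambda/\beta_1}$. Therefore
$$\|\bar A\|\le a:=2\sqrt{\Lambda/\beta_1}\,\big(1+3/\sqrt{\beta_1}\big),\qquad\operatorname{rank}(A-\bar A)\le\beta_1n.$$

*Few singular values are small.* Let $P=P_m(A,S_1)$, and let $s_i(\cdot)$ denote singular values. The product inequalities for singular values give
$$\sum_i\log^+s_i(A^t)\le t\sum_i\log^+s_i(A)\le t\|A\|_F^2/2.$$
The map $X\mapsto\log\det(I+X)$ is monotone and subadditive on positive semidefinite matrices. Hence
$$\sum_i\log^+s_i(P)\le\frac12\sum_{t<m}\log\det\big(I+A^t(A^t)^\top\big)\le\frac12\sum_{t<m}(n\log2+4\Lambda tn)\le2\Lambda m^2n.$$
By the Cauchy–Binet formula, $\prod_is_i(P)\ge e^{-bn}$. So at most $\beta n/2$ singular values of $P$ lie below
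$$\omega:=\exp\big(-2(b+2\Lambda m^2)/\beta\big).$$
Since $A^t-\bar A^t=\sum_{j<t}A^j(A-\bar A)\bar A^{t-1-j}$, the range of $P-P_m(\bar A,S_1)$ lies in $\sum_{j<m}A^j\operatorname{range}(A-\bar A)$. This space has dimension at most $m\beta_1n=\beta n/2$. Thus $P_m(\bar A,S_1)$ has at most $\beta n$ singular values below $\omega$.

*Step 4 removes them.* Let $x$ be a unit vector and put $\zeta=\|P_m(\bar A,S)^\top x\|$. Write $x=x'+x''$ with $x'\in\mathcal U$ and $x''\perp\mathcal U$. Then $\|x''\|\le\zeta/\omega$. By (4),
$$\frac{\sqrt\beta}3\|x'\|\le\|B(R_2)x\|+\|x''\|\le\frac{2\zeta}\omega.$$
As $\|x'\|+\|x''\|\ge1$, we obtain $\zeta\ge\zeta_0:=\omega\sqrt\beta/7$.

*The Gramian of $\bar A$ is bounded below.* For each unit $x$ there is consequently a unit vector $y$ such that $\varphi(t)=y^\top B(S)e^{\bar A^\top t}x$ satisfies
$$|\varphi^{(j)}(0)|\le a^j\ \text{ for all }j,\qquad\max_{j<m}|\varphi^{(j)}(0)|\ge\zeta_0/\sqrt m.$$
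The sequences of Taylor coefficients satisfying these conditions form a compact set in the product topology. On this set, $\int_0^T\varphi^2\,dt$ is continuous and positive. It therefore has a positive minimum $c$, which depends only on $a,m,\zeta_0,T$. So the Gramian of $(\bar A,B(S))$ is at least $cI$.

*Return to $A$.* Given a target $z$, put $f(t)=(tAz-z)/T$. By the bounds on $\bar A$ and its Gramian, there is an input $u$ for which
$$\dot w=\bar Aw+B(S)u+f,\qquad w(0)=w(T)=0,$$
and $\|u\|_{L^2}+\|\dot w\|_{L^2}\le C'(\|z\|+\|Az\|)$ for a constant $C'$. Set $x(t)=(t/T)z+(I-\Gamma)w(t)$. Then $x(0)=0$, $x(T)=z$, and
$$\dot x=Ax+B(S)u-\Gamma\dot w=Ax+B(S)(u-\Gamma\dot w).$$
The last equality holds because the range of $\Gamma$ lies in that of $B(R_1)$. Hence the original system reaches every $z$ with energy at most $C(\|z\|^2+\|Az\|^2)$. ∎

*Proof of Theorem 2.* The out-degrees $d_j$ in $G_\tau$ are independent. Each is a sum of independent Bernoulli variables with total mean at most $\tau^{-2}$. Thus $\mathbb Ed_j^2\le2\tau^{-4}$, and $\mathbb Ed_j^4$ is bounded in terms of $\tau$. By Chebyshev's inequality, $\sum_jd_j^2\le3\tau^{-4}n$ with probability $1-O(1/n)$. Assume this event and those of Lemmas 3(b) and 6. None of them depends on $S_0$.

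Step 1 adds at most $\sum_jd_j^2/\Delta\le\delta n/4$ nodes. The enlarged set is capable in the remaining graph, since every deleted edge enters an actuator. Step 2 adds at most $3n/k\le\delta n/4$ nodes.

Let $\mu_v$ be the size of the cactus rooted at $v$, with $\mu_v=0$ for $v\notin S_1$. Group the cacti by isomorphism type. The number of types is at most a constant $q=q(m)$. For a type $\mathcal C$ with $N\ge1$ copies, fix an isomorphism from $\mathcal C$ to each copy. Let $V_x$ be the set of the $N$ images of a node $x$ of $\mathcal C$. These sets, over all types, partition $V$.

For an edge $e=(x\to x')$ of $\mathcal C$, let $X_e(y)=A(y)[V_{x'},V_x]$. The copies of $e$ form a perfect matching from $V_x$ to $V_{x'}$ in $G_\tau$. Expanding the determinant and applying Lemma 3(b) gives
$$\mathbb E|\det X_e(g)|^2=\operatorname{per}M^{(2)}[V_{x'},V_x]\ge(\tau e^{-3})^n.$$

Set to zero all variables outside the blocks $X_e$. This discards monomials of $D_\mu$ and leaves $\pm\prod_{\mathcal C}D_{\mathcal C}$. By Lemma 5, discarding further monomials leaves $\pm\prod_{\mathcal C,e}(\det X_e)^{k_e}$, where the exponents sum to at most $qm^2$. Different blocks involve disjoint sets of variables. Independence and Jensen's inequality now give
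$$\|D_\mu\|_{\mathrm g}^2\ge\prod_{\mathcal C,e}\mathbb E|\det X_e(g)|^{2k_e}\ge(\tau e^{-3})^{qm^2n}.$$
By Lemma 6, the minor $D_\mu(\mathbf 1+\sigma\xi)$ of $P_m(A,S_1)$ has absolute value at least $e^{-bn}$ for a constant $b$. Lemma 7 completes the proof. ∎

Suppose $K\ge K_{\min}(G_\tau)+\delta n$, and start Algorithm 1 from a smallest capable set of $G_\tau$. On the event of Theorem 2 the output controls the network, so it is feasible for Problem (3). Lemma 1 then gives, for $0\le\epsilon\le1$ and an optimal set $S^*$,
$$F_\epsilon(S)\le C(1+4\Lambda)e^{T(4\sqrt\Lambda+1)}\,F_\epsilon(S^*). \tag{6}$$
The factor involves neither $n$, nor $\epsilon$, nor a submodularity ratio.

The allowance $\delta n$ in Theorem 2 cannot be replaced by $o(n)$. To see this, apply Lemma 2 with $\delta=1/2$ and $A'=A(I-B(S))$. The reachable subspace of $(A',B(S))$ has dimension $|S|$, and $\|A-A'\|_*\le2\sqrt{\Lambda|S|n}$. So bounded energy always requires $\Omega(n)$ actuators, whereas a directed path with unit weights has $K_{\min}(G_\tau)=1$.

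## 5 Implementation and Examples

### 5.1 Computing the Threshold

After sampling $G_\tau$, the method needs a minimum capable set, the decomposition of Lemma 4, two singular value decompositions and two subset selections. Counting singular value decomposition as a polynomial-time primitive, it runs in polynomial time for fixed $\delta$ and $\tau$.

For a sequence of nominal matrices satisfying (1), define
$$\kappa^+=\lim_{\tau\to0}\limsup_{n\to\infty}\frac{\mathbb EK_{\min}(G_\tau)}n,\qquad\kappa^-=\lim_{\tau\to0}\liminf_{n\to\infty}\frac{\mathbb EK_{\min}(G_\tau)}n.$$
The outer limits exist because the $p_{ij}$ are monotone in $\tau$. When the two values agree we write $\kappa$.

**Theorem 3.** *Assume (1) and (2), with $\Lambda$, $T$ and $\sigma$ fixed.*

*(a) If $\alpha>\kappa^+$, there is $L$ independent of $n$ such that $\min_{|S|\le\alpha n}F_0(S)\le Ln$ with probability tending to one.*

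*(b) If $0\le\alpha<\kappa^-$, then $\min_{|S|\le\alpha n}F_0(S)/n\to\infty$ in probability.*

*(c) For all $L\ge1$ and $\delta\in(0,1)$ there are a constant $C$ and a randomized polynomial-time algorithm with the following property. With probability $1-O(1/n)$, its output $S$ satisfies*
$$|S|\le|S'|+\delta n,\qquad F_\epsilon(S)\le C\,F_\epsilon(S')$$
*for every $0\le\epsilon\le\delta/(32L)$ and every set $S'$ with $F_\epsilon(S')\le Ln$.*

*Proof.* Changing the edges that enter one node changes $K_{\min}$ by at most one, since that node can be actuated. The sets of edges entering different nodes are independent. By the Efron–Stein inequality, $K_{\min}(G_\tau)$ has variance at most $n$.

For (a), choose $\tau$ and $\delta$ with $\limsup_n\mathbb EK_{\min}(G_\tau)/n+\delta<\alpha$. Apply Theorem 2 to a smallest capable set.

For (b), fix $L\ge1$ and $\delta>0$ with $\alpha+2\delta<\kappa^-$, and take $\tau=\tau_0$ from Theorem 1. With probability tending to one, $K_{\min}(G_\tau)>(\alpha+\delta)n$. Theorem 1 then excludes every set with $|S|\le\alpha n$ and $F_0(S)\le Ln$.

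For (c), take $\tau=\tau_0$ from Theorem 1 for $L$ and $\delta/2$. Then $K_{\min}(G_\tau)\le|S'|+\delta n/2$ for all the sets $S'$ in question. Run Algorithm 1 with $\delta/2$ from a smallest capable set, and apply Theorem 2 and Lemma 1. ∎

### 5.2 Sparse Networks and Hubs

Suppose $G$ has $O(n)$ edges, and all nonzero nominal weights have absolute value in a fixed interval $[w,1/w]$. For $\tau\le w^2$, the graph $G_\tau$ is $G$ without the edges leaving hubs. Each deleted edge raises $K_{\min}$ by at most one.

Assume the out-degrees $d_j$ of $G$ are uniformly integrable, meaning
$$\lim_{D\to\infty}\limsup_{n\to\infty}\frac1n\sum_{j:\,d_j>D}d_j=0.$$
Then $\kappa=\lim_nK_{\min}(G)/n$ whenever this limit exists. For such networks the usual structural minimum gives the energy threshold.

The conclusion can fail without uniform integrability. Take a star with edges in both directions, a self-loop at every node, and unit nominal weights. It is strongly connected and $K_{\min}(G)=1$. For large $n$ its center is a hub, so in $G_\tau$ each leaf is reachable only from itself. Thus $\kappa=1$, and almost all nodes must be actuated.

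### 5.3 A Dense Network without Hubs

Fix $\theta\in(0,1/2)$ and, ignoring rounding, split $V$ into a core of $\theta n$ nodes and a periphery. Let $M_{ij}=n^{-1/2}$ if $i$ or $j$ is in the core, and $M_{ij}=1/n$ otherwise. Then (1) holds with $\Lambda=1$, and there are no hubs. The graph $G$ is complete, so every nonempty set is capable in $G$. We show that
$$\kappa=1-2\theta.$$

In expectation, $G_\tau$ has at most $1/\tau$ edges inside the periphery. Matching edges from the core cover at most $\theta n$ peripheral nodes. Hence $\mathbb EK_{\min}(G_\tau)\ge(1-2\theta)n-1/\tau$.

For the upper bound, assume the event in Lemma 3(a). An empty block between core and periphery then satisfies $|I||J|\le3\tau n^2$. Actuate a set $S$ of $(1-2\theta)n$ peripheral nodes, which leaves $\theta n$ peripheral nodes. Take a maximal matching from the core to these nodes, and another from these nodes to the core. Their union is a matching that leaves at most $2\sqrt{3\tau}\,n$ nodes of $V\setminus S$ uncovered. At most $3\tau n/(1-2\theta)$ core nodes receive no edge from $S$, and at most $3\tau n/\theta$ peripheral nodes receive no edge from the core. Adding all these nodes gives a capable set of size $(1-2\theta+O(\sqrt\tau))n$.

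This example also shows that Theorem 2 needs the perturbation. The nominal matrix has rank at most two, so for $\sigma=0$ controllability alone requires at least $n-2$ actuators.

## 6 Conclusions

We studied networks with squared weight sum $O(n)$, independent uniform relative perturbations and a fixed horizon. For these networks, bounded average energy and structural controllability of a sampled graph are equivalent up to an arbitrarily small fraction of actuators. Matching methods therefore determine the actuator threshold, provided that they are applied to the sample. Above the threshold, the energy itself can be approximated within a factor independent of the network size.

The constants in our proofs are large and have not been optimized. The guarantee (6) is for Algorithm 1, and we make no corresponding claim for the greedy algorithm of [1]. Theorem 2 also uses the independence of all entries. Its extension to perturbations that preserve symmetry or a Laplacian structure is left open.
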